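# All centdian subtrees of a tree network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the location of a continuous subtree of length at most $L$ in a tree network with $n\ge2$ nodes, each having a nonnegative center weight and a nonnegative median weight. We ask how many subtrees are needed, for a fixed $L$, to minimize all the centdian combinations of the two criteria. The worst-case answer is exactly $3n-4$: the efficient frontier has at most $3n-5$ segments, and this bound is attained for every $n$. The frontier can be generated in $O(n\log n)$ time. Moreover, after $O(n\log n)$ preprocessing, the optimal centdian value for any length bound, any trade-off and any prescribed point of the facility can be found in $O(\log n)$ time. The frontier time and the query time are optimal in the algebraic computation tree model.

*Keywords:* Location; Tree networks; Centdian; Efficient frontier

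## 1. Introduction

The centdian criterion balances the weighted sum $S$ of the distances from the customers to a facility against their weighted maximum $M$, by minimizing $\lambda M+S$. Halpern introduced it in 1976 [7] as a parametric model. He showed that on a tree an optimal point moves along the path between a median and the center as $\lambda$ varies (see also Handler [8]).

Tamir, Puerto and Pérez-Brito in 2002 [17] replaced the point by a subtree of length at most $L$, such as a light rail system, possibly required to pass through a transfer point $x$. They solved the problem for one choice of $\lambda$, $L$ and $x$ in $O(n\log n)$ time. The pure median and weighted center problems take linear time [16,2]. Later work treats ordered median objectives and the nestedness of solutions [14,15].

A planner seldom knows $\lambda$, $L$ and $x$ in advance. We therefore ask: *how many different centdian subtrees are needed, and how hard is it to obtain all of them?* For a prescribed node $x$, Theorem 1 of [17] allows $n-1$ breakpoints of the trade-off curve in each of $O(n^2)$ intervals, giving an $O(n^3)$ bound. We know of no better published bound, and of no method that shares the work between different values of $\lambda$, $L$ and $x$.

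The closest result is due to Puerto, Rodríguez-Chía, Tamir and Pérez-Brito [13]. For paths of bounded length that end at nodes, they generate the $O(n)$ nondominated outcomes in $O(n\log n)$ time. Carlson and Eppstein [5] obtained bounds of the same order for a parametric subtree problem with two additive criteria. Their model has neither a minimax term nor a length bound.

We show that the trade-off curve of the subtree problem has at most $3n-5$ segments, and that this is sharp when no point is prescribed. If $L$ varies as well, the trade-off surface may have $\Omega(n^2)$ faces. Nevertheless, a structure of size $O(n\log n)$ returns the optimal value for any triple $(\lambda,L,x)$ in $O(\log n)$ time. Thus $n$ arbitrary instances on the same weighted tree are evaluated within the time bound given in [17] for one. For example, all nodes can be compared as transfer points in $O(n\log n)$ time instead of $O(n^2\log n)$.

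Section 2 describes the efficient subtrees. Section 3 counts and generates the segments of the frontier. Section 4 presents the logarithmic time algorithm, and Section 5 concludes.

## 2. Formulation and structure of the efficient subtrees

Let $T=(V,E)$ be a tree with nodes $v_1,\dots,v_n$, $n\ge 2$, and positive edge lengths. Interior points of edges count as points of $T$. We write $d$ for the distance, $P[p,q]$ for the path between two points, $P[p,q)$ for that path without $q$, and $|X|$ for the length of a set $X$. A *subtree* is a nonempty closed connected set of points. Running times refer to the real RAM.

Node $v_i$ has weights $u_i,w_i\ge0$, and

$$M(X)=\max_i u_i\,d(v_i,X),\qquad S(X)=\sum_i w_i\,d(v_i,X).$$

Let $0\le L<|T|$. In the *unrestricted* problem a subtree is admissible if its length is at most $L$. In the problem *restricted at $x$* it must also contain $x$. In either problem let $z_{\min}$ be the least value of $M$ on admissible subtrees, and define

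$$f(z)=\min\{S(X): X\text{ admissible},\ M(X)\le z\},\qquad z\ge z_{\min}.$$

The optimal centdian value for $\lambda\ge0$ is $\min_z\{\lambda z+f(z)\}$. The *efficient frontier* is the set of nondominated pairs $(M(X),S(X))$.

Whatever $x$ is, we root $T$ at a $w$-median $m$. That is, with $\omega=\sum_iw_i$, every branch at the node $m$ has $w$-weight at most $\omega/2$. "Above" means toward $m$. Let $V_p$ be the set of nodes whose path to $m$ contains the point $p$, and put

$$W(p)=\sum_{v_i\in V_p}w_i,\qquad \rho(p)=\max_{v_i\in V_p}u_i\,d(v_i,p).$$

Both functions are nondecreasing upward, and $W(p)\le\omega/2$ for $p\ne m$. For $z\ge0$ let $T(z)$ be the closure of $\{m\}\cup\{p:\rho(p)>z\}$. It is the smallest subtree that contains $m$ and has $M\le z$. Put $P=P[m,x]$ in the restricted problem and $P=\{m\}$ in the unrestricted one, and let

$$U(z)=T(z)\cup P.$$

The *top* of a subtree $X$ is its point $y$ nearest to $m$. Write $\bar X=X\cup P[m,y]$. Adding the weights of the customers who cross each point gives

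$$S(X)=\int_{p\notin\bar X}W(p)\,dp+\int_{P[m,y]}(\omega-W(p))\,dp. \tag{1}$$

A subtree of length at most $L$ is feasible for $f(z)$ if and only if

(a) $U(z)\subseteq\bar X$, and

(b) $u_i\,d(v_i,y)\le z$ for all $v_i\notin V_y$, and in the restricted problem $y\in P$.

Condition (b) remains true when $y$ is replaced by a point above it.

Number the edges $e_1,\dots,e_{n-1}$ so that the values $W_j$ of $W$ on their interiors are nonincreasing, with ancestors first in ties. Traverse them in this order, each one downward, and let $G(s)$ be the subtree formed by the first $s$ units of length. For $x=m$ the next result is the greedy construction of [17]. We need it because the same two families $T(z)$ and $G(s)$ serve every $x$, and also the unrestricted problem.

**Proposition 1.** *For $z\ge z_{\min}$, the value $f(z)$ is attained by a subtree $X(z)$ of length $L$ of the following form.*

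(i) *If $|U(z)|\le L$, then $X(z)=U(z)\cup G(s)$ for some $s$.*

(ii) *If $|U(z)|>L$, then $X(z)=U(z)\setminus P[m,y(z))$, where $y(z)$ is its top and $d(m,y(z))=|U(z)|-L$.*

**Proof.** By compactness, choose an optimal $X$ whose top $y$ is nearest to $m$. If $y=m$, then $U(z)\subseteq X$, so $|U(z)|\le L$. By (1) it is optimal to spend the remaining length on the points with largest $W$, which gives (i).

Suppose $y\ne m$. Then $|X|=L$, since otherwise $X$ could be extended upward. We claim that $X\subseteq U(z)$. If not, $X$ has a point $q\notin U(z)$ with no point of $X$ strictly below it. For small $\varepsilon>0$, delete from $\bar X$ the last $\varepsilon$ units of the path to $q$, and keep the part lying at or below the point $\varepsilon$ units above $y$. The new subtree has length $L$ and satisfies (a) and (b). In (1), the first integral grows by at most $\varepsilon\omega/2$ and the second drops by at least $\varepsilon\omega/2$. This contradicts the choice of $X$.

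Hence $\bar X=U(z)$ and $|U(z)|=L+d(m,y)>L$, which gives (ii). $\square$

## 3. The efficient frontier

### 3.1. The function $\rho$

On each edge $\rho$ is convex and piecewise linear. At the upper end of an edge we read it as a limit from within that edge. A *piece* is a maximal subinterval of an edge on which $\rho$ is linear. Slopes are measured upward. Let $\delta$ be the degree of $m$. The following proposition does not use the fact that the root is a median.

**Proposition 2.** (i) *There are at most $2(n-1)-\delta$ pieces.*

(ii) *The edges can be partitioned into upward paths, called chains, along each of which $\rho$ starts at $0$ and is continuous, nondecreasing and convex.*

(iii) *All pieces can be computed in $O(n\log n)$ time.*

**Proof.** (i) Charge each breakpoint $p$ interior to an edge to a node $v_i$ that defines $\rho$ just below $p$. Some $v_k\in V_p$ with $u_k>u_i$ has the same weighted distance to $p$, so $v_i$ attains $\rho$ at no point above $p$. All breakpoints charged to $v_i$ lie on $P[v_i,m]$, and hence there is at most one. The root is not charged. Nor is the node defining the uppermost piece in each of the $\delta$ branches at $m$. Thus the $n-1$ edges contain at most $n-1-\delta$ interior breakpoints.

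(ii) Start a chain at each childless node. At any other node $v\ne m$, continue a chain that arrives with the value $\rho(v)$, and end the others. The node defining $\rho$ just below $v$ on this chain is still available above $v$, so the slope cannot decrease.

(iii) In the coordinate $t=-d(m,p)$, node $v_i$ contributes the line $u_i(d(m,v_i)+t)$. Process the tree from the leaves. Store the upper envelope of the surviving lines of each branch in a linked, balanced search tree ordered by slope.

At a node, merge the lists of its children and its own line, two lists at a time. Lists of sizes $a\le b$ can be merged in time

$$O\big(a+a\log(b/a)\big)=O\Big(\log\binom{a+b}{a}\Big)$$

by the algorithm of Brown and Tarjan [3]. Replacing list sizes by the numbers of nodes that contributed to them only increases the binomial coefficients. Their product then telescopes to at most $n!$, so all merges cost $O(n\log n)$.

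After each merge, delete the lines made redundant by their neighbors. Tests are needed only around lines of the shorter list and around deleted lines. To traverse the parent edge, delete the first line as long as the second overtakes it before the upper end, and record the pieces lying on the edge. Each line is deleted at most once, at a cost of $O(\log n)$. $\square$

The values of $\rho$ at the upper ends of pieces are the *critical values*. By (ii), the value at a lower end is critical or zero. On a piece of slope zero, $\rho$ vanishes. If a piece $\pi$ has slope $u(\pi)>0$ and range $[a,b]$, then

$$|\pi\setminus T(z)|=\frac{(z-a)^+-(z-b)^+}{u(\pi)}. \tag{2}$$

Call such a piece *active* when $a\le z<b$. After splitting the piece containing $x$ at $x$, if necessary, define

$$\sigma(z,\alpha)=\sum_{\pi\text{ active},\ \pi\not\subseteq P}\frac{(\alpha-W(\pi))^+}{u(\pi)}.$$

Each chain contributes at most one term. As $z$ grows from $0$, its active piece moves upward, so that $W(\pi)$ and $u(\pi)$ do not decrease. Once the chain ends or enters $P$, it contributes nothing. Therefore

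$$\sigma\text{ is nonincreasing in }z\text{ and nondecreasing in }\alpha. \tag{3}$$

### 3.2. The number of segments

**Theorem 1.** *Fix $L$. In the unrestricted problem, and in the problem restricted at a node, the efficient frontier is a convex polygonal curve with at most $3n-5$ segments. Hence some family of at most $3n-4$ subtrees contains a centdian subtree for every $\lambda\ge0$. In the unrestricted problem both bounds are attained for every $n\ge2$.*

**Proof.** Put $r_k(z)=|U(z)\cup e_1\cup\dots\cup e_k|$ for $0\le k\le n-1$. These functions are continuous and nonincreasing. We increase $z$ from $z_{\min}$ and distinguish two phases.

In the first phase, which may be empty, $r_0(z)>L$. By Proposition 1 and (1),

$$f(z)=\sum_jW_j\,|e_j\setminus U(z)|+\int_{P[m,y(z)]}(\omega-W(p))\,dp. \tag{4}$$

Every point of $U(z)$ lies on $P[m,y(z)]$ or below $y(z)$. Since $U(z)$ shrinks and $d(m,y(z))=r_0(z)-L$, the point $y(z)$ moves upward along one path. The phase ends when it reaches $m$. We say that an edge is *completed* when $y(z)$ first arrives at its upper end.

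In the second phase $r_0(z)\le L$. Let $k=k(z)$ be the least index with $r_k(z)>L$. Then

$$f(z)=W_k\,(r_k(z)-L)+\sum_{j>k}W_j\,|e_j\setminus U(z)|. \tag{5}$$

The index $k(z)$ is nondecreasing. When it jumps away from the value $k$, we say that $e_k$ is *completed*.

No edge is completed in both phases. Indeed, suppose that $e_k$ was completed in the first phase and that $k(z)=k$ in the second. Since $r_{k-1}(z)<r_k(z)$, the edge $e_k$ is not contained in $U(z)$. All of $U(z_{\min})$ lies above, on or below $e_k$. Thus $U(z)$ lies in the union of $e_k$ and its ancestor edges, and hence in $e_1\cup\dots\cup e_k$. So $r_k$ is constant from $z$ on, and $k(z)$ never changes again. Consequently there are at most $n-1$ completion values.

Formulas (4) and (5) agree at the transitions, so $f$ is continuous. By (2) it is linear between consecutive critical or completion values. Its slope there is $-\sigma(z,\alpha(z))$, where $\alpha(z)=\omega-W(y(z))$ in the first phase and $\alpha(z)=W_{k(z)}$ in the second. As $\alpha(z)$ is nonincreasing, (3) shows that $f$ is convex. It is eventually constant, and the frontier is the part of its graph up to the first minimizer.

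The number of segments therefore equals the number of breakpoints of $f$ beyond $z_{\min}$. By Proposition 2 this is at most $3(n-1)-\delta$, which suffices if $\delta\ge2$. If $\delta=1$, the critical value $\rho(m)$ of the uppermost piece need not be counted. This is clear if $\rho(m)\le z_{\min}$. Otherwise there are three cases.

- If $P\ne\{m\}$, the piece lies in $P$ and has no effect on $U(z)$.
- If $P=\{m\}$ and $L>0$, then $T(z)\subseteq G(L)$ for $z$ near $\rho(m)$, so $f$ is constant there.
- If $P=\{m\}$ and $L=0$, then $\rho(m)$ ends the first phase and was counted as a completion value.

This proves the bound $3n-5$. Every function $\lambda M+S$ is minimized at one of the at most $3n-4$ vertices of the frontier.

For sharpness, take a path on the real line with nodes at

$$\tau_0=1,\qquad 3<\tau_1<\dots<\tau_{n-2}\le 13/4,\qquad m=9.$$

Give $\tau_i$ the weights $(u,w)=(\tau_i,1)$ and give $m$ the weights $(0,n)$. Let $L=1$ and $X_q=[q,q+1]$ for $2\le q\le8$. Nodes to the right of $X_q$ have weighted distance at most $13/16$, while $\tau_0$ has weighted distance at least $1$. Therefore

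$$z(q):=M(X_q)=\max_i\tau_i(q-\tau_i).$$

We have $T(z(q))=[q,9]$, so Proposition 1 gives $f(z(q))=S(X_q)$.

The function $z(q)$ is convex and increasing, with breakpoints $\tau_{i-1}+\tau_i$ for $1\le i\le n-2$. The function $S(X_q)$ is convex and strictly decreasing, with breakpoints $\tau_i-1$ and $\tau_i$ for the same indices. These $3(n-2)$ numbers are distinct and lie in $(2,8)$. At each of them the slope of $f$, which is the quotient of the two derivatives, strictly increases. Thus there are $3n-5$ segments. Each of the $3n-4$ vertices is the only optimal outcome for some $\lambda>0$. $\square$

### 3.3. Generating the frontier

We shall use the nestedness theorem of [17, Theorem 2]: *for any nonnegative weights, any point minimizing $M+S$ over the points of $T$, and any $L$, some optimal unrestricted subtree for $M+S$ contains that point.*

**Theorem 2.** *In both problems of Theorem 1, the vertices of the frontier can be listed in order in $O(n\log n)$ time. This is optimal in the algebraic computation tree model.*

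**Proof.** To obtain $z_{\min}$ in the restricted problem, apply Proposition 2 with root $x$, sort the critical values, and find the least $z$ with $|T(z)|\le L$. In the unrestricted problem do the same with the root at a point $c$ minimizing $M$. This is valid by the nestedness theorem with $w=0$, and $c$ is found in linear time [12].

Now compute the pieces for the root $m$, sort their end values and the edges, and follow the proof of Theorem 1. Maintain the current linear expressions of each $|e_j\setminus U(z)|$ and of the sums

$$\sum_{j>k}|e_j\setminus U(z)|=|T|-r_k(z),\qquad \sum_{j>k}W_j\,|e_j\setminus U(z)|,$$

with $k=0$ in the first phase. The next event is the next critical value or the solution of one linear equation. Each end of a piece, each edge passed by $y(z)$ and each increment of $k$ takes constant time.

For the lower bound, let $a_1,\dots,a_{n-2}$ be distinct positive numbers and let $L=\sum a_i$. Take a star whose central node has weights $(0,1)$. It has leaves with weights $(1,0)$ at distances $a_i$, and one leaf with weights $(0,1)$ at distance $L$. Proposition 1 gives

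$$f(z)=\sum_i(a_i-z)^+, \tag{6}$$

so listing the vertices sorts the $a_i$. $\square$

The linear bound fails when $L$ also varies. Take such a star with $k$ leaves of the first kind. Replace the last leaf by $k$ leaves at distance $1$ with weights $(0,1),\dots,(0,k)$, and give the central node the weights $(0,k^2)$. Suppose that exactly $i$ of the numbers $a_1,\dots,a_k$ exceed $z$, and that the edge of weight $j$ is partly covered. Then the gradient of $f$ with respect to $(z,L)$ is $(-ij,-j)$. All $k^2$ pairs $1\le i,j\le k$ occur, so the surface has $\Omega(n^2)$ faces.

## 4. Finding a centdian subtree in logarithmic time

A *query* consists of $\lambda\ge0$, $L\in[0,|T|)$ and, optionally, a point $x$ given by its edge and its position on that edge.

**Theorem 3.** *A tree with fixed nonnegative weights can be preprocessed in $O(n\log n)$ time and space so that the optimal centdian value of any query is found in $O(\log n)$ time. An optimal subtree is listed in $O(k+\log n)$ time, where $k$ is the number of its full and partial edges. The query time for the value is optimal in the algebraic computation tree model.*

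The proof occupies the rest of this section. We store the unrestricted frontier for $L=0$, together with the points attaining its vertices. A binary search over its slopes gives an optimal point for any $\lambda$. The nestedness theorem, with center weights $\lambda u_i$, then reduces an unrestricted query to a restricted one. So we assume that $x$ is given.

### 4.1. A saddle point formulation

Let $W_x=\omega-W$ on $P$ and $W_x=W$ elsewhere. By (1), $S(X)=\int_{p\notin X}W_x$ whenever $x\in X$. Put $Y=T(z)\setminus P$. Along $P$ the function $W_x$ is nonincreasing from $x$ to $m$ and is at least $\omega/2$. Hence in both cases of Proposition 1, $X(z)$ is obtained from $Y$ by adding points in nonincreasing order of $W_x$. For every $\alpha\ge0$,

$$f(z)+\alpha(L-|Y|)\ \ge\ \int_{p\notin Y}\min\{\alpha,W_x(p)\}\,dp,$$

with equality at the threshold $\alpha\in[0,\omega]$ where the additions stop. Therefore $\lambda z+f(z)=\max_{\alpha\ge0}H(z,\alpha)$ for $z\ge z_{\min}$, where

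$$H(z,\alpha)=\lambda z+\alpha(|T|-L)-\int_{p\notin P,\ \rho(p)\le z}(\alpha-W)^+-\int_P(\alpha-\omega+W)^+. \tag{7}$$

The function $H$ is continuous for $z,\alpha\ge0$. Its right derivatives are

$$H_z=\lambda-\sigma(z,\alpha),$$

$$H_\alpha=|T|-L-|\{p\notin P:\rho\le z,\ W\le\alpha\}|-|\{p\in P:\omega-W\le\alpha\}|.$$

With (3) we obtain:

$$H_z\text{ is nondecreasing in }z\text{ and nonincreasing in }\alpha;\quad H_\alpha\text{ is nonincreasing in both.} \tag{8}$$

In particular, $H$ is convex in $z$ and concave in $\alpha$.

### 4.2. Evaluating $H$ during a search

Choose a grid $0=\zeta_0<\dots<\zeta_N$ containing the critical values, and a grid $0=\alpha_0<\dots<\alpha_N$ containing all $W_j$ and $\omega-W_j$. Pad them so that $N=O(n)$ is a power of two, $\zeta_N>|T|\max_iu_i$ and $\alpha_N\ge\omega$. The grids do not depend on the query.

On the *cell* $(i,j)$, which is the rectangle $[\zeta_i,\zeta_{i+1}]\times[\alpha_j,\alpha_{j+1}]$, the function $H$ is a bilinear polynomial, or two such polynomials separated by the line $z=\rho(x)$. A *descent* starts with the index intervals $I=J=[0,N]$. Each step replaces either $I$ or $J$ by one of its halves.

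**Proposition 3.** *After $O(n\log n)$ preprocessing, the formula of $H$ on the cell indexed by the midpoints of $I$ and $J$ can be obtained in $O(1)$ time per step of any descent. The same holds when one index is held fixed, after $O(\log n)$ initial work.*

**Proof.** Write the first integral in (7) as an integral over $T$ minus an integral over $P$.

*The integral over $T$.* By (2), it is a sum of $O(n)$ *atoms*. An atom is a polynomial attached to a grid point, and it is counted when both $z$ and $\alpha$ are at least the coordinates of that point. A piece of slope $u>0$, range $[a,b]$ and weight $W$ gives

$$(z-a)(\alpha-W)/u\ \text{ at }(a,W),\qquad -(z-b)(\alpha-W)/u\ \text{ at }(b,W).$$

A piece $\pi$ of slope zero gives $|\pi|(\alpha-W)$ at $(0,W)$.

Represent each atom by its four coefficients and a fifth coordinate equal to $1$. Let $D(i,j)$ be the sum over the atoms whose indices are at most $i$ and $j$, respectively. It gives the required polynomial on the cell $(i,j)$, and also the number of atoms counted.

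We use lists of the kind familiar from range counting [6]. For each dyadic interval $[i,i']$ with midpoint $\mu$, list the atoms with first index in $(i,i']$ in order of second index. For every prefix of the list, store the sum of its atoms with first index at most $\mu$. After one initial sort, this takes $O(n)$ time per level.

The atoms of this list with second index at most $j$ form a prefix. Its length is the fifth coordinate of $D(i',j)-D(i,j)$. Thus $D(\mu,j)$ follows from $D(i,j)$ and $D(i',j)$ by one table access, with no search. Build the same tables with the coordinates interchanged. From $D$ at the four corners of $I\times J$ we then get $D$ at the midpoints of the sides and at the center in constant time. These values include the new corners for the next step.

*The integrals over $P$.* Store the depth and the value $\int_{P[m,p]}W$ for every end $p$ of a piece. Since $\rho$ and $W$ are monotone along $P$, both integrals on the cell $(i,j)$ are obtained in constant time from three pieces. Going upward from $x$, these are the first piece with upper value greater than $\zeta_i$, the first with $W>\alpha_j$, and the first with $\omega-W\le\alpha_j$. A missing piece is represented by $m$.

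Consider the first of these. Label each piece by the grid index of its upper value, and maintain the answers for both ends of $I=[i,i']$. If the answer for $i$ is $m$ or has a label greater than $\mu$, it is also the answer for $\mu$. Otherwise its label lies in $(i,\mu]$. For every piece with such a label, we store the first piece above it with label greater than $\mu$. Each piece needs at most one entry per level, and a level is filled from the root downward in $O(n)$ time. The answers for $0$ and $N$ are stored for every starting piece. The second search is identical. The third is symmetric, and starts from the answer for the upper end of $J$.

Finally, a fixed index is reached by $O(\log n)$ halvings in its own coordinate, before the other interval is halved. $\square$

### 4.3. Computing $z_{\min}$

We need to evaluate $M$ at single points. Such service cost queries also occur in algorithms for center problems (see, e.g., [1]). We give a direct proof of the bound that we use.

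**Proposition 4.** *After $O(n\log n)$ preprocessing, $M(\{y\})$ for any point $y$, and $z_{\min}$ for any pair $(x,L)$, can be computed in $O(\log n)$ time.*

**Proof.** We may assume that some $u_i$ is positive. For a nonempty set $K$ of indices with $u_i>0$, and for $i,j\in K$, possibly equal, put

$$g_i(y,z)=d(y,v_i)-\frac z{u_i},\qquad \Delta_{ij}(z)=d(v_i,v_j)-\frac z{u_i}-\frac z{u_j},\qquad \Delta_K=\max_{i,j\in K}\Delta_{ij}.$$

Any four points of a tree satisfy the four point inequality [4]

$$d(p,q)+d(r,s)\le\max\{d(p,r)+d(q,s),\ d(p,s)+d(q,r)\}.$$

It yields $g_k+\Delta_{ij}\le\max\{g_i+\Delta_{kj},\,g_j+\Delta_{ki}\}$. Hence, if $(i,j)$ attains $\Delta_K(z)$, then

$$\max_{k\in K}g_k(y,z)=\max\{g_i(y,z),g_j(y,z)\}\quad\text{for every }y. \tag{9}$$

Suppose that $(i,j)$ is optimal just before a breakpoint of $\Delta_K$ and $(k,l)$ just after it. Interchanging $k$ and $l$ if necessary, we have $\Delta_{ij}+\Delta_{kl}\le\Delta_{ik}+\Delta_{jl}$. So $(i,k)$ and $(j,l)$ are also optimal at the breakpoint. Their slopes cannot exceed that of $\Delta_{kl}$, which gives $u_i\le u_l$ and $u_j\le u_k$. One of these inequalities is strict, because the slope changes. The sum of the ranks of the two weights therefore increases, and $\Delta_K$ has fewer than $2|K|$ linear parts.

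Split $K$ into two halves and compute their envelopes recursively. By (9), applied to each member of a pair in turn, an optimal pair for $K$ can be chosen among the members of the optimal pairs of the halves. Distances take constant time using nearest common ancestors [9]. So the envelopes are combined in $O(|K|)$ time, and the total is $O(n\log n)$.

When $K$ contains all indices with $u_i>0$, the number $M(\{y\})$ is the zero of the decreasing function of $z$ in (9). A binary search over the breakpoints of $\Delta_K$ finds it.

Next let $c$ be a point minimizing $M$. Suppose that $X$ contains $x$ but not $c$, and let $y\in P[x,c]$ be its point nearest to $c$. If $M(\{y\})>0$, any node attaining this value lies on the same side of $y$ as $c$, since otherwise $M(\{c\})>M(\{y\})$. Hence $M(X)=M(\{y\})$. By convexity, this value is nonincreasing as $y$ moves toward $c$.

If $L<d(x,c)$, it follows that $z_{\min}=M(\{y\})$ for the point $y$ of $P[x,c]$ at distance $L$ from $x$. We locate $y$ in $O(\log n)$ time using pointers to $2^j$th ancestors in a copy of $T$ rooted at $c$.

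If $L\ge d(x,c)$, we may require $c\in X$. Let $T_c(z)$ denote $T(z)$ for the root $c$. Then $z_{\min}$ is the least $z\ge0$ with

$$|T_c(z)|+|P[c,x]\setminus T_c(z)|\le L.$$

We perform a binary search over the critical values for the root $c$. The first term is tabulated, and the second takes constant time per step using the pointers in the proof of Proposition 3. On the final interval the sum has at most two linear parts. $\square$

### 4.4. The search and its validity

On the rectangle $[z_{\min},\zeta_N]\times[0,\alpha_N]$ put

$$\varphi(z)=\max_\alpha H(z,\alpha),\qquad \psi(\alpha)=\min_zH(z,\alpha).$$

By the minimax theorem, $\min\varphi=\max\psi=C^*$, the optimal centdian value. The minimizers of $\varphi$ form an interval $Z^*$, and the maximizers of $\psi$ form an interval $A^*$.

We interleave two binary searches, following the idea of the prune-and-search for fixed points of monotone functions in [10]. During a descent we maintain that the range of grid values indexed by $I$ meets $Z^*$, and that the range indexed by $J$ meets $A^*$.

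While both intervals can be halved, let $(z',\alpha')$ be the grid point indexed by their midpoints. If $z'\le z_{\min}$, keep the upper half of $I$. Otherwise compute the two right derivatives at this point and use any applicable row of the table.

| $H_z$ | $H_\alpha$ | Half to keep |
|---|---|---|
| $\ge0$ | $\le0$ | $z\le z'$ |
| $\le0$ | $\ge0$ | $z\ge z'$ |
| $\ge0$ | $\ge0$ | $\alpha\ge\alpha'$ |
| $\le0$ | $\le0$ | $\alpha\le\alpha'$ |

Consider the first row, and let $z\ge z'$. By (8), $H_\alpha\le0$ for $\alpha\ge\alpha'$, so $\varphi(z)=\max_{\alpha\le\alpha'}H(z,\alpha)$. Also $H_z\ge0$ for $\alpha\le\alpha'$. Hence $\varphi$ is nondecreasing beyond $z'$, and $Z^*$ has a point not exceeding $z'$. Since $Z^*$ is an interval meeting the current range, it meets the lower half.

For the third row, let $\alpha\le\alpha'$. Then $H_z\ge0$ for $z\ge z'$, so $\psi(\alpha)=\min_{z\le z'}H(z,\alpha)$. Also $H_\alpha\ge0$ for $z\le z'$. Hence $\psi$ is nondecreasing up to $\alpha'$, and $A^*$ meets the upper half. The other two rows follow by reversing the inequalities.

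By Proposition 3, after $O(\log n)$ time one of the two ranges is a single grid interval.

*Case I: this is the range of $J$.* It contains some $\alpha^*\in A^*$. Add its neighboring grid intervals to obtain a neighborhood $B$ of $\alpha^*$ in $[0,\alpha_N]$, and put $\hat\varphi(z)=\max_{\alpha\in B}H(z,\alpha)$. Then

$$C^*\le H(z,\alpha^*)\le\hat\varphi(z)\le\varphi(z),$$

so $\min\hat\varphi=C^*$. At any minimizer $z^*$ of $\hat\varphi$, the point $\alpha^*$ maximizes $H(z^*,\cdot)$ over $B$. By concavity it is a global maximizer, and therefore $z^*\in Z^*$.

The convex function $\hat\varphi$ is the maximum of at most four functions $H(\cdot,\alpha_j)$ with fixed $j$. We minimize it on $[z_{\min},\zeta_N]$ by a new binary search on the sign of its right derivative. Each step takes constant time by Proposition 3, and on the final grid interval $\hat\varphi$ has $O(1)$ linear parts.

*Case II: this is the range of $I$.* Apply the same argument with the variables interchanged. The minimum of $H$ over the enlarged range of $z$ is attained at one of $O(1)$ fixed values, each a grid value, $z_{\min}$ or $\rho(x)$. We obtain a point of $A^*$ and its grid interval in $O(\log n)$ time, and then apply Case I.

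Thus $z^*$ and $C^*$ are found in $O(\log n)$ time, and $X(z^*)$ is optimal.

To list $X(z^*)$, report the pieces active at $z^*$. This is an interval stabbing query, which takes $O(\log n)$ time plus constant time per reported piece [11]. These pieces lie on distinct edges, and at most one overlaps $P$. By Proposition 2(ii), walking upward from them until $P$ or a visited edge is reached produces $T(z^*)\setminus P$. Then add $P$, starting from $x$, and afterwards $e_1,e_2,\dots$, until the length is $L$. All but $O(1)$ of the edges inspected belong, fully or partly, to the output.

Finally, on the star leading to (6), the optimal value is a function of $\lambda$ with $n-1$ different linear parts. A computation tree for it needs at least $n-1$ leaves, whatever the preprocessing, and so has depth $\Omega(\log n)$. This completes the proof of Theorem 3. $\square$

## 5. Conclusion

For a fixed length, the center–median trade-off of a continuous subtree has at most $3n-5$ segments, and a path network already attains this number. The whole curve is computed within the time bound that [17] gives for one of its points. When the length and the prescribed point also vary, an explicit description can have at least quadratic size, but each optimal value is still available in logarithmic time after $O(n\log n)$ preprocessing.

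The results rely on partial edges being allowed. If the subtree must end at nodes, even the median problem is NP-hard (see [16]). We do not know whether linear space suffices for logarithmic queries, or whether changes of the weights can be handled in polylogarithmic time.

## References

[1] B. Ben-Moshe, B. Bhattacharya, Q. Shi, A. Tamir, Efficient algorithms for center problems in cactus networks, Theoret. Comput. Sci. 378 (2007) 237–252.

[2] B. Bhattacharya, Q. Shi, A. Tamir, Optimal algorithms for the path/tree-shaped facility location problems in trees, Algorithmica 55 (2009) 601–618.

[3] M.R. Brown, R.E. Tarjan, A fast merging algorithm, J. ACM 26 (1979) 211–226.

[4] P. Buneman, A note on the metric properties of trees, J. Combin. Theory Ser. B 17 (1974) 48–50.

[5] J. Carlson, D. Eppstein, The weighted maximum-mean subtree and other bicriterion subtree problems, arXiv:cs/0503023, 2005.

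[6] B. Chazelle, A functional approach to data structures and its use in multidimensional searching, SIAM J. Comput. 17 (1988) 427–462.

[7] J. Halpern, The location of a center-median convex combination on an undirected tree, J. Regional Sci. 16 (1976) 237–245.

[8] G.Y. Handler, Medi-centers of a tree, Transport. Sci. 19 (1985) 246–260.

[9] D. Harel, R.E. Tarjan, Fast algorithms for finding nearest common ancestors, SIAM J. Comput. 13 (1984) 338–355.

[10] D. Kirkpatrick, J. Snoeyink, Tentative prune-and-search for computing fixed-points with applications to geometric computation, Fund. Inform. 22 (1995) 353–370.

[11] E.M. McCreight, Priority search trees, SIAM J. Comput. 14 (1985) 257–276.

[12] N. Megiddo, Linear-time algorithms for linear programming in $R^3$ and related problems, SIAM J. Comput. 12 (1983) 759–776.

[13] J. Puerto, A.M. Rodríguez-Chía, A. Tamir, D. Pérez-Brito, The bi-criteria doubly weighted center-median path problem on a tree, Networks 47 (2006) 237–247.

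[14] J. Puerto, A. Tamir, Locating tree-shaped facilities using the ordered median objective, Math. Program. 102 (2005) 313–338.

[15] M. Rozanov, A. Tamir, The nestedness property of the convex ordered median location problem on a tree, Discrete Optim. 36 (2020) 100581.

[16] A. Tamir, Fully polynomial approximation schemes for locating a tree-shaped facility: a generalization of the knapsack problem, Discrete Appl. Math. 87 (1998) 229–243.

[17] A. Tamir, J. Puerto, D. Pérez-Brito, The centdian subtree on tree networks, Discrete Appl. Math. 118 (2002) 263–278.
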